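\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\SR}{\textup{\textsc{3-SAT Reconfiguration}}}
\newcommand{\ILA}{I_{\mathrm{LA}}}

\title{A Short Proof of the PSPACE-Completeness of\\ Multi-Agent Path Finding for Large Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Path Finding for Large Agents (LA-MAPF), equal disks move one at a time along the edges of a graph drawn in the plane. The question is whether they can get from a start configuration to a goal configuration without overlapping. Zhang, Kamiyama, and Yoshiwatari proved that LA-MAPF is PSPACE-complete, even on plane graphs with horizontal and vertical edges. We give a simpler proof of this result by a reduction from \SR. The agents form a matrix with one row per variable and one column per clause, and a single formula gives all their possible positions. The proof needs neither a planar source problem nor a graph drawing algorithm.
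\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), agents on the vertices of a graph must reach given goal vertices without colliding. For point agents on an undirected graph, solvability can be decided in polynomial time~\cite{KMS}. LA-MAPF (MAPF for Large Agents)~\cite{Li} takes the size of the agents into account. The graph is drawn in the plane and the agents are disks, so two agents can obstruct each other even from different connected components.

Agafonov and Yakovlev~\cite{AY} showed that LA-MAPF is NP-hard. Zhang, Kamiyama, and Yoshiwatari~\cite{ZKY} then showed that it is PSPACE-complete, and theirs is the only earlier proof that we know. They start from \textsc{Restricted Sliding Tokens}~\cite{BC,HD}, whose hardness rests on planar nondeterministic constraint logic. They contract the token triangles, draw the resulting graph with the algorithm of Biedl and Kant~\cite{BK}, and crop the drawing. They then install separate gadgets for token triangles, token edges, and link edges.

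\paragraph{Our Contribution.} We give a shorter proof of the theorem of~\cite{ZKY}.

\begin{theorem}[Main Theorem]\label{thm:main}
{\rm LA-MAPF} is {\rm PSPACE}-complete.
\end{theorem}

The same construction recovers the restricted form in \cite[Corollary~2]{ZKY}, which is the first sentence of the next statement.

\begin{corollary}\label{cor:main}
{\rm LA-MAPF} remains {\rm PSPACE}-complete on plane graphs in which every edge is horizontal or vertical. One may also require that all coordinates are integers, the radius is $3$, and every connected component has at most six vertices and holds exactly one agent.
\end{corollary}

Membership in PSPACE follows from Savitch's Theorem~\cite{Sav}, as in~\cite{ZKY}. For hardness, the only result we use is the PSPACE-completeness of \SR~\cite{GKMP}. That result involves no geometry or planarity, and is proved directly from Turing machines.

The reduction places one disk near each point of a square grid whose spacing equals the diameter of the disks. The disks avoid overlap exactly when their horizontal offsets are nondecreasing along every row and their vertical offsets are nondecreasing along every column. A row stores the value of a variable, and a column selects a literal of a clause. For each occurrence of a variable in a clause we delete one vertex, namely the position that means ``this literal is selected and false.'' This enforces the clause, because a nondecreasing map from $\{1,2,3\}$ to itself has a fixed point. Every row meets every column, so nothing has to be routed.

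Two ideas behind this layout come from earlier work. Encoding inequalities by a slightly perturbed grid of disks is the idea of the reduction from \textsc{Grid Tiling with $\le$} to independent set in unit disk graphs; see Marx and Sidiropoulos~\cite{MS} and \cite[Section~14.4]{Cyg}. Crossing rows and columns of objects that push each other were used by Abrahamsen and Stade~\cite{AS} for packing squares in a polygon, and by Abrahamsen et al.~\cite{Abr} for reconfiguring them. The latter reduction also uses rows for variables and puts positive and negative occurrences on opposite sides. It starts from planar formulas and has dedicated variable, push, and OR gadgets. In our setting, the deleted vertices and the fixed point take the place of such gadgets.

\section{Preliminaries}

Graphs are finite and undirected, and distances are Euclidean. We write $[n]=\{1,\dots,n\}$, and identify false and true with $0$ and $1$.

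\subsection{LA-MAPF}

We use the model of~\cite{AY,ZKY}. Let $G=(V,E)$ be a graph with vertex positions $p:V\to\mathbb{Q}^2$, where each edge is the straight segment between its ends. Let $A$ be a set of agents, each a disk of the same rational radius $r>0$. A \emph{configuration} is an injective map $C:A\to V$, which centers each agent $a$ at $p(C(a))$. It is \emph{vertex-feasible} if any two centers are at distance at least $2r$.

For vertex-feasible configurations $C$ and $C'$, there is a \emph{transition} $C\rightsquigarrow C'$ if
\begin{itemize}
\item $C'$ arises from $C$ by moving one agent from one end of an edge to the other, and
\item the center of every other agent is at distance at least $2r$ from every point of that edge.
\end{itemize}
A \emph{conflict-free plan} is a sequence of zero or more consecutive transitions. The relation $\rightsquigarrow$ is symmetric, so plans can be reversed.

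\begin{definition}[LA-MAPF]
An instance is a tuple $(G,p,A,r,C_s,C_g)$, where $C_s$ and $C_g$ are vertex-feasible configurations. It is a yes-instance if some conflict-free plan leads from $C_s$ to $C_g$.
\end{definition}

\subsection{3-SAT Reconfiguration}

A \emph{3-CNF formula} is a conjunction of clauses with at most three literals each, and a \emph{solution} is a satisfying assignment. A \emph{flip} changes the value of one variable. Two solutions are \emph{connected} if a sequence of flips leads from one to the other through solutions only.

\begin{definition}[\SR]
An instance consists of a 3-CNF formula and two of its solutions. It is a yes-instance if these solutions are connected.
\end{definition}

Gopalan, Kolaitis, Maneva, and Papadimitriou proved that \SR{} is PSPACE-complete \cite[Lemma~3.6 of the arXiv version]{GKMP}.

We assume that the literals of each clause are on distinct variables, since repeated literals and tautological clauses can be deleted. We also assume that there is at least one clause; otherwise, add a unit clause on a new variable that is true in both solutions. The following observation will be used twice.
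\begin{equation}\label{eq:common}
\text{If two solutions differ by a flip, each clause has a literal that is true under both.}
\end{equation}
Indeed, a clause has at most one literal on the flipped variable, and such a literal is false under one of the two solutions. So the clause has a true literal on another variable.

A clause is \emph{positive} if none of its variables is negated, and \emph{negative} if all are. A formula is \emph{monotone} if each clause is positive or negative. The next lemma is known, even for planar formulas~\cite{Abr}. We include the standard proof, which splits each variable in two.

\begin{lemma}\label{lem:mono}
\SR{} is {\rm PSPACE}-hard for monotone formulas with at least one positive clause.
\end{lemma}

\begin{proof}
Given a 3-CNF formula $\varphi$, take a new variable $z_\ell$ for each literal $\ell$. Let $\psi$ have the positive clause $\bigvee_{\ell\in K}z_\ell$ for each clause $K$ of $\varphi$, and the negative clause $\neg z_u\vee\neg z_{\neg u}$ for each variable $u$ of $\varphi$. A solution $\beta$ of $\varphi$ gives a solution $\beta^*$ of $\psi$, in which $z_\ell$ has the value of $\ell$ under $\beta$. We show that two solutions $\beta,\gamma$ of $\varphi$ are connected if and only if $\beta^*,\gamma^*$ are.

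For the forward direction, we may assume that $\beta$ and $\gamma$ differ only in a variable $u$. Set $z_u=z_{\neg u}=0$ in $\beta^*$. The result satisfies $\psi$ by~\eqref{eq:common}, and it is one flip away from each of $\beta^*$ and $\gamma^*$.

Conversely, given any solution of $\psi$, assign to each $u$ the value of $z_u$. By the negative clauses, every literal $\ell$ with $z_\ell=1$ becomes true. By the positive clauses, $\varphi$ is then satisfied. This map sends $\beta^*$ to $\beta$ and $\gamma^*$ to $\gamma$, and it turns a flip into at most one flip.
\end{proof}

\section{Membership in PSPACE}

\begin{lemma}\label{lem:member}
{\rm LA-MAPF} is in {\rm PSPACE}.
\end{lemma}

\begin{proof}
A shortest plan has fewer than $|V|^{|A|}$ transitions. A nondeterministic algorithm can guess them one by one, keeping only the current configuration and a counter of polynomial length. Each transition can be checked in polynomial time, since the squared distance from a rational point to a segment with rational ends takes a constant number of rational operations and comparisons to compute. Thus the problem is in NPSPACE, which equals PSPACE~\cite{Sav}.
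\end{proof}

\section{PSPACE-Hardness}

Let $\psi$ be a monotone 3-CNF formula as in Lemma~\ref{lem:mono}, with solutions $\alpha^s$ and $\alpha^g$. We build an instance $\ILA$ of LA-MAPF that is a yes-instance exactly when $\alpha^s$ and $\alpha^g$ are connected.

Call the variables $z_1,\dots,z_n$. Number the clauses $K_1,\dots,K_m$ so that the positive ones are $K_1,\dots,K_h$, where $h\ge1$. Put $\sigma_j=1$ for $j\le h$ and $\sigma_j=0$ for $j>h$. Let
\[
t_j(1)<\dots<t_j(d_j),\qquad 1\le d_j\le 3,
\]
be the indices of the variables of $K_j$. Thus $\alpha\in\{0,1\}^n$ satisfies $K_j$ if and only if $\alpha_{t_j(k)}=\sigma_j$ for some $k\in[d_j]$.

\subsection{The graph and its grid embedding}

Set $r=3$. For each \emph{row} $i\in[n]$ and \emph{column} $j\in[m]$ there is one agent $a_{i,j}$. Its \emph{cell} consists of the points
\begin{equation}\label{eq:cell}
(6j+x,\;6i+y)\qquad\text{with } x\in\{0,1\},\ y\in[d_j],\ \text{ and } x=\sigma_j \text{ if } t_j(y)=i.
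\end{equation}
We call $(x,y)$ the \emph{offset} of the point. So a cell is an array of width $2$ and height $d_j$, with one point deleted if $z_i$ occurs in $K_j$ (Figure~\ref{fig:cells}).

The vertices of $G$ are the points of all the cells. Two vertices are adjacent if they lie in the same cell and are consecutive vertices on a horizontal or vertical line. Then $G$ is a plane graph, and its connected components are the cells.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.95, every node/.style={font=\small}]
\foreach \y in {1,2,3} {\node at (-1,\y) {$y=\y$};}
\begin{scope}
  \draw[thick] (0,1) rectangle (1,3);
  \draw[thick] (0,2)--(1,2);
  \foreach \x/\y in {0/1,0/2,0/3,1/1,1/2,1/3} {\fill (\x,\y) circle (2.5pt);}
  \node at (0.5,0.35) {$z_i$ not in $K_j$};
\end{scope}
\begin{scope}[xshift=3cm]
  \draw[thick] (0,2) rectangle (1,3);
  \draw[thick] (1,1)--(1,2);
  \foreach \x/\y in {0/2,0/3,1/1,1/2,1/3} {\fill (\x,\y) circle (2.5pt);}
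  \node at (0.5,0.35) {$i=t_j(1)$};
\end{scope}
\begin{scope}[xshift=6cm]
  \draw[thick] (0,1) rectangle (1,3);
  \foreach \x/\y in {0/1,0/3,1/1,1/2,1/3} {\fill (\x,\y) circle (2.5pt);}
  \node at (0.5,0.35) {$i=t_j(2)$};
\end{scope}
\begin{scope}[xshift=9cm]
  \draw[thick] (0,1) rectangle (1,2);
  \draw[thick] (1,2)--(1,3);
  \foreach \x/\y in {0/1,0/2,1/1,1/2,1/3} {\fill (\x,\y) circle (2.5pt);}
  \node at (0.5,0.35) {$i=t_j(3)$};
\end{scope}
\end{tikzpicture}
\caption{The cell of $a_{i,j}$ when $K_j$ is a positive clause with three variables. The left side of the third cell is a single edge of length $2$. For a negative clause, left and right are exchanged.}
\label{fig:cells}
\end{figure}

\subsection{Rows, columns, and constraint transmission}

Every agent will start in its own cell, which it can never leave. From now on we consider only configurations in which every agent is in its own cell.

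To describe agents in motion as well, define a \emph{placement} to be any choice of real offsets $(x_{i,j},y_{i,j})\in[0,1]\times[1,3]$, with $a_{i,j}$ centered at $(6j+x_{i,j},\,6i+y_{i,j})$. Every configuration is a placement. A placement is \emph{ordered} if
\[
x_{i,1}\le\dots\le x_{i,m}\ \text{ for every row } i,
\qquad
y_{1,j}\le\dots\le y_{n,j}\ \text{ for every column } j.
\]
All distance computations of the reduction are in the next lemma.

\begin{lemma}[Order Invariant]\label{lem:order}
A configuration is vertex-feasible if and only if it is ordered. If two ordered configurations $C,C'$ differ by the move of one agent along an edge, then $C\rightsquigarrow C'$.
\end{lemma}

\begin{proof}
Consider two agents in an ordered placement. If they share a row, their centers are at least $6$ apart horizontally. If they share a column, their centers are at least $6$ apart vertically. Otherwise their centers are at least $5$ apart horizontally and $4$ apart vertically, and $5^2+4^2>6^2$. In each case the distance is at least $6=2r$.

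If a configuration is not ordered, then $x_{i,j}>x_{i,j+1}$ or $y_{i,j}>y_{i+1,j}$ for some $i,j$. Its offsets are integers, so the two centers concerned are at most $5$ apart in one coordinate and at most $2$ apart in the other. As $5^2+2^2<6^2$, the configuration is not vertex-feasible.

Finally, the ordered placements are defined by linear inequalities, so they form a convex set. Every placement that occurs during the move from $C$ to $C'$ is therefore ordered. By the first paragraph, the moving agent stays at distance at least $2r$ from all the others.
\end{proof}

\subsection{Start and goal configurations}

A \emph{witness} for a solution $\alpha$ selects a true literal in each clause. Formally, it is a vector $w\in[d_1]\times\dots\times[d_m]$ with $\alpha_{t_j(w_j)}=\sigma_j$ for every $j$. Let $C[\alpha,w]$ give each agent $a_{i,j}$ the offset $(\alpha_i,w_j)$. This offset is allowed by~\eqref{eq:cell}, since $t_j(w_j)=i$ implies $\alpha_i=\sigma_j$. The configuration $C[\alpha,w]$ is ordered, and hence vertex-feasible.

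To finish the construction of $\ILA$, choose any witnesses $w^s$ for $\alpha^s$ and $w^g$ for $\alpha^g$, and put
\[
C_s=C[\alpha^s,w^s],\qquad C_g=C[\alpha^g,w^g].
\]

\subsection{Polynomial size}

The instance $\ILA$ has $nm$ agents and at most $6nm$ vertices, whose coordinates are integers of magnitude $O(n+m)$. It can be written down from~\eqref{eq:cell} in polynomial time.

\subsection{Correctness}

\begin{lemma}\label{lem:sound}
If a conflict-free plan leads from $C_s$ to $C_g$, then $\alpha^s$ and $\alpha^g$ are connected.
\end{lemma}

\begin{proof}
From each configuration of the plan, read an assignment $\alpha$ off column $h$ by setting $\alpha_i=x_{i,h}$. This gives $\alpha^s$ at the start and $\alpha^g$ at the end, and a transition changes at most one value. It remains to show that each such $\alpha$ satisfies each clause $K_j$.

The configuration is ordered by Lemma~\ref{lem:order}. Since $t_j$ is increasing,
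\[
f(k)=y_{t_j(k),\,j}
\]
defines a nondecreasing map $f:[d_j]\to[d_j]$. The sequence $1\le f(1)\le f(f(1))\le\cdots$ is bounded, so it reaches a fixed point $k$ of $f$. Put $i=t_j(k)$. Then $y_{i,j}=k$, so $t_j(y_{i,j})=i$, and~\eqref{eq:cell} forces $x_{i,j}=\sigma_j$.

If $j\le h$, then $\alpha_i=x_{i,h}\ge x_{i,j}=1$. If $j>h$, then $\alpha_i=x_{i,h}\le x_{i,j}=0$. In both cases $\alpha_i=\sigma_j$, so $\alpha$ satisfies $K_j$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\alpha^s$ and $\alpha^g$ are connected, then a conflict-free plan leads from $C_s$ to $C_g$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order}, it is enough to move agents along edges while keeping the configuration ordered. We use two operations.

\emph{Shifting a column.} Let $w,w'$ be witnesses for $\alpha$ that differ only in entry $j$. We go from $C[\alpha,w]$ to $C[\alpha,w']$. Plans can be reversed, so assume $w_j<w'_j$. For $i=n,n-1,\dots,1$ in turn, move $a_{i,j}$ straight up from offset $(\alpha_i,w_j)$ to offset $(\alpha_i,w'_j)$. Both positions are vertices of its cell, so a vertical path joins them. During these moves, the agents above $a_{i,j}$ have vertical offset $w'_j$, those below have $w_j$, and no horizontal offset changes. Hence the configuration stays ordered. By repeating this operation, we can change any witness for $\alpha$ into any other.

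\emph{Shifting a row.} Let $\alpha,\alpha'$ be solutions that differ only in entry $i$ and have a common witness $w$. We go from $C[\alpha,w]$ to $C[\alpha',w]$, and may assume $\alpha_i=0$ and $\alpha'_i=1$. For $j=m,m-1,\dots,1$ in turn, move $a_{i,j}$ from offset $(0,w_j)$ to offset $(1,w_j)$. Both positions are vertices of its cell, so an edge joins them. The horizontal offsets in row $i$ always have the form $0,\dots,0,1,\dots,1$, and no vertical offset changes. Hence the configuration stays ordered.

Now follow a sequence of flips through solutions from $\alpha^s$ to $\alpha^g$. By~\eqref{eq:common}, consecutive solutions have a common witness. For each flip, shift columns to reach such a witness, and then shift the row of the flipped variable. At the end, shift columns to reach $w^g$.
\end{proof}

Passing through common witnesses in this way follows the pattern of \cite[Lemma~3.2 of the arXiv version]{GKMP}.

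\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the construction of $\ILA$ is a polynomial-time reduction from the PSPACE-hard problem of Lemma~\ref{lem:mono} to LA-MAPF. The instance $\ILA$ has all the properties listed in Corollary~\ref{cor:main}. Lemma~\ref{lem:member} gives membership in PSPACE.
\end{proof}

\section{Conclusion}

We reproved the theorem of Zhang, Kamiyama, and Yoshiwatari, including its restriction to plane graphs with horizontal and vertical edges, by writing the variable--clause incidence matrix of a formula directly in the plane. The geometry comes down to the inequalities $5^2+2^2<6^2<5^2+4^2$ and convexity. The cost is that the number of agents can be quadratic in the size of the formula, whereas in~\cite{ZKY} it is linear in the size of the planar source instance.

\begin{thebibliography}{99}

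\bibitem{Abr}
M.~Abrahamsen, K.~Buchin, M.~Buchin, L.~Kleist, M.~L\"offler, L.~Schlipf, A.~Schulz, and J.~Stade.
Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings.
In \emph{Proc.\ SoCG}, LIPIcs 332, Article~1, 2025. arXiv:2412.21017.

\bibitem{AS}
M.~Abrahamsen and J.~Stade.
Hardness of packing, covering and partitioning simple polygons with unit squares.
In \emph{Proc.\ FOCS}, 2024.

\bibitem{AY}
A.~Agafonov and K.~Yakovlev.
Multi-agent path finding for large agents is intractable.
In \emph{Proc.\ ECAI}, pages 4856--4863, 2025. arXiv:2505.10387.

\bibitem{BK}
T.~Biedl and G.~Kant.
A better heuristic for orthogonal graph drawings.
\emph{Computational Geometry}, 9:159--180, 1998.

\bibitem{BC}
P.~Bonsma and L.~Cereceda.
Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances.
\emph{Theoretical Computer Science}, 410(50):5215--5226, 2009.

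\bibitem{Cyg}
M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{GKMP}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
The connectivity of Boolean satisfiability: Computational and structural dichotomies.
\emph{SIAM Journal on Computing}, 38(6):2330--2355, 2009. arXiv:cs/0609072.

\bibitem{HD}
R.~A. Hearn and E.~D. Demaine.
PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation.
\emph{Theoretical Computer Science}, 343(1--2):72--96, 2005.

\bibitem{KMS}
D.~Kornhauser, G.~Miller, and P.~Spirakis.
Coordinating pebble motion on graphs, the diameter of permutation groups, and applications.
In \emph{Proc.\ FOCS}, pages 241--250, 1984.

\bibitem{Li}
J.~Li, P.~Surynek, A.~Felner, H.~Ma, T.~K.~S. Kumar, and S.~Koenig.
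Multi-agent path finding for large agents.
In \emph{Proc.\ AAAI}, pages 7627--7634, 2019.

\bibitem{MS}
D.~Marx and A.~Sidiropoulos.
The limited blessing of low dimensionality: When $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems.
In \emph{Proc.\ SoCG}, 2014.

\bibitem{Sav}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{ZKY}
M.~Zhang, N.~Kamiyama, and K.~Yoshiwatari.
PSPACE-completeness of multi-agent path finding for large agents.
arXiv:2608.12955, 2026.

\end{thebibliography}

\end{document}
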